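\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tp}{\mathcal{T}^{p}}
\newcommand{\Sp}{\mathcal{S}^{2,p}}
\newcommand{\HH}{\mathbb{H}^{2}}
\newcommand{\Mp}{\mathcal{M}^{2,\perp}}
\newcommand{\Eg}{\mathcal{E}^{p,g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{{}^{p}}

\title{Reflected BSDEs with a predictable obstacle and non linear optimal stopping: a short proof by convex minimization}
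\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first part of this paper gives a short proof of the existence and uniqueness theorem of Bouhadou and Ouknine for reflected BSDEs with a predictable obstacle. The filtration satisfies the usual conditions, the driver is Lipschitz, and the obstacle has a square-integrable supremum but needs no path regularity. We obtain the solution by minimizing one convex functional over a bounded set of martingales. The argument rests on the projection and section theorems. It uses no optimal stopping theory, no Mertens decomposition and no It\^o formula.
In the second part we deduce, under the same assumptions, that the solution is the value of the non linear stopping problem over predictable times.
We also correct two assertions of the original preprint. One complement to the theorem needs a sign condition, and the existence of an optimal predictable time can fail for a continuous obstacle.
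\end{abstract}

\noindent\textbf{Keywords:} reflected backward stochastic differential equation, predictable obstacle, non quasi-left continuous filtration, dual predictable projection, optimal stopping, predictable Snell envelope.

\section{Introduction}

The theory of non linear backward stochastic differential equations (BSDEs) starts with Pardoux and Peng \cite{PP}. El Karoui and Huang \cite{EH} carried it over to general filtrations by adding a martingale orthogonal to the Brownian motion. Reflected equations (RBSDEs), whose solution must stay above an obstacle, are due to El Karoui et al.\ \cite{EKPPQ}. Grigorova et al.\ \cite{GIOOQ,GIOQ} solved them for optional obstacles which are not right-continuous.

Bouhadou and Ouknine \cite{BO} considered the case where only $\F_{t-}$ is known at time $t$. The obstacle $\xi$ and the solution $Y\ge\xi$ are then predictable, and the equation becomes
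\begin{equation}\label{rbsde}
Y_t=\xi_T+\int_t^T g(s,Y_s,Z_s)\,ds-\int_t^T Z_s\,dW_s-(M_{T-}-M_{t-})+A_T-A_t+B_{T-}-B_{t-},
\end{equation}
where the nondecreasing processes $A$ and $B$ satisfy Skorokhod conditions. Their main theorem \cite[Section 3.2]{BO} says that \eqref{rbsde} has a unique solution when $g$ is Lipschitz and $\xi$ is left-limited with a square-integrable supremum. It also identifies $Y$ with the value of a stopping problem over predictable times.

The proof in \cite{BO} combines five ingredients:
\begin{itemize}
\item El Karoui's construction of the predictable Snell envelope \cite{EK78};
\item the Mertens decomposition of predictable strong supermartingales \cite{Meyer};
\item a lemma of El Karoui by which the increasing parts are flat up to approximate contact times;
\item a further argument for the Skorokhod condition on the continuous part of $A$;
\item the Gal'chouk--Lenglart change of variables formula.
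\end{itemize}
The most recent treatment we know is that of Elmansouri, Ouknine and Ouknine \cite{EOO}. It covers all Meyer $\sigma$-fields between the predictable and the optional one, and irregular obstacles. It too starts from El Karoui's envelope and decomposition theorems, and it develops an It\^o--Mertens calculus.

Our proof uses none of these ingredients. To describe it, take $g=0$. For a martingale $N$, put
\[
R_t=\sup_{s\in[t,T]}(\xi_s-N_{s-}),\qquad y=N_-+R .
\]
Then $y\geq\xi$, and $R$ decreases only at contact. Thus $y$ has all the properties of a solution, except that $R$ looks into the future. Replacing the increments of $R$ by their dual predictable projections gives a new martingale $N'$, for which $y'\le\pp y$. If $N$ minimizes $E\int_0^Ty_t\,dt$, this inequality must be an equality almost everywhere. That forces $R'$ to be predictable, so $y'$ is the solution.

One elementary energy identity supplies both the bound needed for a minimizer to exist and the contraction for a general driver. For this part of the paper we quote only the facts (T1)--(T4) of Section~\ref{sec:prelim} and the weak compactness of balls in a Hilbert space. Nearly optimal predictable times then come from a single use of the section theorem.

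Several of these ideas have a history.
\begin{itemize}
\item The future supremum is Skorokhod's reflection formula, which appears in \cite{EKPPQ}. It is also the dual functional of Davis and Karatzas \cite{DK}, Rogers \cite{Rogers}, and Haugh and Kogan \cite{HK}. Martingales for which it does not anticipate are studied in discrete time by Schoenmakers, Zhang and Huang \cite{SZH}.
\item The step $N\mapsto N'$ is, in discrete time, the improvement of dual bounds of Chen and Glasserman \cite{CG}. Qian and Xu \cite{QX} combine Skorokhod's formula with a dual projection in a Picard scheme, for continuous obstacles in a Brownian filtration. These two papers are the closest to our construction.
\item Alfonsi, Kebaier and Lelong \cite{AKL} characterize the Doob martingale of a discrete-time Snell envelope by strictly convex minimization. Pennanen and Perkki\"o \cite{PePe} obtain a dual optimizer at time $0$, for optional rewards, without Snell envelopes.
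\item Our energy identity is a two-sided form of the classical energy formula for potentials \cite[Chapter VI]{DM}. Estimates for RBSDEs without It\^o's formula are given, following \cite{EH}, by Possama\"i and Rodrigues \cite{PR}.
\end{itemize}
What we have not found elsewhere is the observation that one improvement step, applied to a minimizer of the time-integrated dual functional, solves the reflected equation. The novelty is in the proof: well-posedness and the value formula for irregular obstacles are already in \cite{EOO}.

Our references to \cite{BO} are to the preprint of November 2018, in which two assertions need correction. Item (iv) of the main theorem is false without a sign condition and contains two misprints (Remark~\ref{rem:iv}). We prove it in corrected form, and we prove the rest of that theorem in full. The existence of an optimal predictable time, asserted in \cite[Section 5]{BO}, holds for all the data allowed there only when every stopping time with values in $[0,T]$ is predictable (Proposition~\ref{prop:opt}).

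\medskip
\noindent\textbf{Organisation of the paper.}
Section~\ref{sec:prelim} fixes notation and lists the results we quote. The main theorem is proved in Section~\ref{sec:rbsde}. Section~\ref{sec:stop} treats the non linear stopping problem, and Section~\ref{sec:opt} the existence of optimal times. In Section~\ref{sec:snell} the predictable Snell envelope and the Mertens decomposition are recovered, for square-integrable processes, as consequences. The Appendix contains the two energy computations.

\section{Preliminaries and definitions}\label{sec:prelim}

Let $T\in\,]0,\infty[$. The filtration $(\F_t)_{t\in[0,T]}$ satisfies the usual conditions, $\F_{0-}=\F_0$, and $W$ is a one-dimensional Brownian motion for this filtration. Quasi-left continuity is not assumed. Relations between processes hold up to an evanescent set, and $\|\cdot\|$ is the norm of $L^2(P)$.

For a process $X$ we put
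\[
X^*=\sup_{t\le T}|X_t|,\qquad \overline X_t=\limsup_{s\uparrow t,\ s<t}X_s,\qquad \overline X_0=X_0 .
\]
We write $X_-$ and $X_+$ for the one-sided limits, and $\Delta X=X-X_-$. By convention $X_{T+}=X_T$ and $X_{0-}=X_0$, except that a process of finite variation used as an integrator has the value $0$ at $0-$. We use the following spaces.
\begin{itemize}
\item $\Tp_S$ is the set of predictable stopping times with values in $[S,T]$.
\item $\Sp$ is the space of predictable processes $X$ with $X^*\in L^2$.
\item $\HH$ is the Hilbert space of predictable processes $X$ with $E\int_0^TX_t^2dt<\infty$. It carries the equivalent norms $\|X\|_\beta^2=E\int_0^Te^{\beta t}X_t^2dt$.
\item $\Mp$ is the space of square-integrable c\`adl\`ag martingales $M$ with $M_0=0$ and $\langle M,W\rangle=0$.
\end{itemize}

We quote four textbook facts. For the first three see \cite[Chapters III, IV and VI]{DM}, and for the last \cite[Lemma III.4.24]{JS}.
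\begin{description}
\item[(T1) Section.] If $\mathcal G$ is a complete $\sigma$-field, the projection $\pi(H)$ on $\Omega$ of a set $H\in\mathcal G\otimes\mathcal B([0,T])$ belongs to $\mathcal G$. If $H$ is predictable and $\varepsilon>0$, there is a predictable time $\sigma$, with values in $[0,T]\cup\{\infty\}$, whose graph lies in $H$ and for which $P(\sigma<\infty)\ge P(\pi(H))-\varepsilon$.

Consequently, suprema of measurable processes are measurable, and predictable processes can be compared at predictable times. Also $X^*=\esssup_{\tau\in\Tp_0}|X_\tau|$ for predictable $X$, so $\Sp$ is the space used in \cite{BO}.

\item[(T2) Projection.] For a measurable process $X$ with $X^*\in L^2$, there is a unique predictable process $\pp X$ with $\pp X_\tau=E[X_\tau|\F_{\tau-}]$ for all $\tau\in\Tp_0$. If $C$ is predictable and right-continuous with square-integrable variation, then $E\int X\,dC=E\int\pp X\,dC$.

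For a random variable $\eta\in L^2$ we have $\pp\eta=N_-$, where $N$ is the c\`adl\`ag martingale $E[\eta|\F_t]$. So $\pp\eta$ is left-continuous, and $\|(\pp\eta)^*\|\le2\|\eta\|$ by Doob's inequality.

\item[(T3) Dual projection.] Let $c$ be measurable, nondecreasing and right-continuous, not necessarily adapted, with $c_{0-}=0$ and $c_T\in L^2$. There is a \emph{predictable} process $C$ with the same properties such that $E\int H\,dc=E\int H\,dC$ for every predictable $H\ge0$. (Square-integrability follows from $E(C_T\wedge n)^2\le2E\int(C\wedge n)\,dc\le2\|C_T\wedge n\|\,\|c_T\|$.)

\item[(T4) Orthogonal decomposition.] A square-integrable martingale can be written uniquely as $N=N_0+\int_0^\cdot Z\,dW+M$ with $(Z,M)\in\HH\times\Mp$.
\end{description}

\begin{definition}
A \emph{Lipschitz driver} is a function $g(\omega,t,y,z)$, measurable for the product of the predictable $\sigma$-field and $\mathcal B(\mathbb R^2)$, such that $g(\cdot,0,0)\in\HH$ and, for some $\lambda>0$, $dP\otimes dt$-a.e.,
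\[
|g(t,y,z)-g(t,y',z')|\le\lambda(|y-y'|+|z-z'|)\quad\text{for all }y,z,y',z'.
\]
A \emph{driver process} is a progressive process $g$ with $E\int_0^Tg_t^2dt<\infty$.
\end{definition}

\begin{definition}
A \emph{regulator} is a process $K=A+B_-$, where $A$ and $B$ are predictable and right-continuous with square-integrable variation, and $A_0=B_{0-}=\Delta B_T=0$. It is \emph{increasing} if $A$ and $B$ are nondecreasing.
\end{definition}

\section{Reflected BSDEs with a predictable obstacle}\label{sec:rbsde}

\begin{definition}\label{def:sol}
Let $\xi\in\Sp$. A \emph{solution} of the RBSDE with data $(g,\xi)$ is a quintuple $(Y,Z,M,A,B)\in\Sp\times\HH\times\Mp\times\Sp\times\Sp$ such that, almost surely:
\begin{itemize}
\item[(a)] equation \eqref{rbsde} holds for all $t$, and $Y\ge\xi$;
\item[(b)] $A$ is nondecreasing and right-continuous, $A_0=0$, and $dA$ is carried by $\{Y_-=\overline\xi\}$;
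\item[(c)] $B$ is nondecreasing, right-continuous and purely discontinuous, $B_{0-}=0$, and $dB$ is carried by $\{Y=\xi\}$.
\end{itemize}
The jumps of $M$ and $B$ at $T$ do not enter the equation, so we normalize them by $\Delta M_T=\Delta B_T=0$. Uniqueness always refers to this normalization.
\end{definition}

\begin{remark}
For left-limited $\xi$ this is the definition of \cite{BO}. There, (a), (c) and the condition $(Y_--\xi_-)\Delta A=0$ are imposed at predictable times, which is equivalent by (T1). The continuous part of $A$ is required there to be carried by $\{Y=\xi\}$ rather than by $\{Y_-=\xi_-\}$. This is also equivalent, because a left-limited function $x$ differs from $x_-$ at only countably many points. Indeed, each point of $\{|x-x_-|>\varepsilon\}$ is the right endpoint of an open interval which misses this set, and these intervals are disjoint.
\end{remark}

Given a solution, we write
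\[
K=A+B_-,\qquad G_t=\int_0^tg(s,Y_s,Z_s)\,ds,\qquad \eta=Y_0+\int_0^TZ\,dW+M_T\in L^2(\F_{T-}).
\]
In this notation \eqref{rbsde} reads
\begin{equation}\label{forward}
Y+G=\pp\eta-K,\qquad Y_T=\xi_T .
\end{equation}
We also set
\[
\rho(t,s)=Y_s-\xi_s+K_s-K_t\ \ge0\qquad(t\le s).
\]
The next two lemmas are proved in the Appendix.

\begin{lemma}[Energy identity]\label{lem:energy}
Let $\eta\in L^2(\F_{T-})$, let $K=A+B_-$ be a regulator, and put $U=\pp\eta-K$. For every $t\in[0,T]$,
\[
E\Big[(\eta-K_t)^2+\sum_{s>t}(\Delta A_s)^2+\sum_{s\ge t}(\Delta B_s)^2\Big]
=E\Big[U_T^2+2\int_{]t,T]}U_-\,dA+2\int_{[t,T]}U\,dB\Big].
\]
\end{lemma}

\begin{lemma}[A priori estimate]\label{lem:apriori}
Consider two solutions with the same obstacle and with driver processes $g^1$ and $g^2$. For every $\beta>1$,
\[
\|Y^1-Y^2\|_\beta^2+\|Z^1-Z^2\|_\beta^2\le\frac1{\beta-1}\|g^1-g^2\|_\beta^2 .
\]
If $g^1=g^2$ a.e., the two quintuples coincide. Both assertions also hold for the equation without reflection ($A=B=0$) and a common terminal value in $L^2(\F_{T-})$.
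\end{lemma}

\subsection{The case of a driver process}

\begin{theorem}\label{thm:linear}
Let $\xi\in\Sp$ and let $g$ be a driver process. The RBSDE has a unique solution. Almost surely,
\begin{equation}\label{inf}
\inf_{s\in[t,T]}\rho(t,s)=0\quad\text{for all }t\in[0,T].
\end{equation}
Moreover, the following hold for every $S\in\Tp_0$.
\begin{itemize}
\item[(i)] $Y_S=\esssup_{\tau\in\Tp_S}E[\xi_\tau+G_\tau-G_S\,|\,\F_{S-}]$, and there are $\tau_n\in\Tp_S$ with $\|\rho(S,\tau_n)\|\to0$.
\item[(ii)] $Y_S=\xi_S\vee\pp(Y_+)_S$.
\item[(iii)] $Y_{S-}=\overline\xi_S\vee Y_S$.
\item[(iv)] Assume that $\xi_T+G_T\ge0$. For $\alpha\in\,]0,1[$, let
\[
\tau^\alpha=\inf\{t\ge S:\ \alpha Y_t+(\alpha-1)G_t\le\xi_t\}\wedge T .
\]
Then $A_{\tau^\alpha}=A_S$, $B_{\tau^\alpha-}=B_{S-}$, and
\[
Y_S=E\Big[Y_0-G_S+\int_0^{\tau^\alpha}Z\,dW+M_{\tau^\alpha}-A_{\tau^\alpha}-B_{\tau^\alpha-}\,\Big|\,\F_{S-}\Big].
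\]
\end{itemize}
\end{theorem}

We prepare the proof with a deterministic lemma, a lemma on compensation, and the minimization argument.

Let $r$ be a nonincreasing function on $[0,T]$. Put $c=r_0-r_+$, with $c_{0-}=0$, and
\[
b_t=\int_{[0,t]}\one_{\{\Delta c>0\}}\frac{r-r_+}{\Delta c}\,dc,\qquad a=c-b .
\]
The integrand lies in $[0,1]$, so $a$ and $b$ are nondecreasing and right-continuous. The function $b$ is purely discontinuous, with $\Delta b=r-r_+$. Furthermore,
\[
a_0=\Delta b_T=0,\qquad r=r_0-a-b_- .
\]
We call $(a,b)$ the \emph{components} of $r$. The formulas show that the components of a measurable nonincreasing process $R$ are measurable, and that they are predictable when $R$ and $R_+$ are.

\begin{lemma}\label{lem:path}
Let $x:[0,T]\to\mathbb R$ be bounded, and let $r_t=\sup_{s\in[t,T]}x_s$ have components $(a,b)$. Then
\[
r=x\vee r_+,\qquad r_-=\overline x\vee r .
\]
The measure $db$ is carried by $\{r=x\}$, and $da$ is carried by $\{r_-=\overline x\}$.
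\end{lemma}

\begin{proof}
For $t<T$ we have $r_{t+}=\sup_{s>t}x_s$. This gives the first identity and the assertion on $db$. For the second identity, let $q\uparrow t$ in $r_q=(\sup_{[q,t[}x)\vee r_t$.

Suppose that $t>0$ and $r_{t-}>\overline x_t$. Then $r_t>\overline x_t$, so $r_q=r_t$ for some rational $q<t$. Hence $t$ lies in one of the countably many intervals $\{s>q:r_s=r_q\}$. On such an interval $a=a_q$, so the interval is $da$-null.
\end{proof}

Fix $\psi\in\Sp$. For $\eta\in L^2(\F_{T-})$, define
\[
R^\eta_t=\sup_{s\in[t,T]}(\psi_s-\pp\eta_s),\qquad y^\eta=\pp\eta+R^\eta\ \ge\psi .
\]
Each $R^\eta_t$ is a random variable by (T1). So the right-continuous process $R^\eta_+$ is measurable, and so is
\begin{equation}\label{max}
R^\eta=(\psi-\pp\eta)\vee R^\eta_+ .
\end{equation}
Note that $(R^\eta)^*\in L^2$ and $R_T^\eta=\psi_T-\eta$.

\begin{lemma}[Compensation]\label{lem:comp}
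For each $\eta\in L^2(\F_{T-})$ there is an increasing regulator $K$ such that, with $\eta'=\psi_T+K_T$,
\[
y^{\eta'}\ \le\ \pp\eta'-K\ =\ \pp(y^\eta).
\]
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the dual predictable projections of the components $a$ and $b$ of $R^\eta$. Since $a_0=\Delta b_T=0$, we have $A_0=\Delta B_T=0$. Thus $K=A+B_-$ is an increasing regulator.

For $\tau\in\Tp_0$ and $F\in\F_{\tau-}$, the processes $\one_F\one_{]\tau,T]}$ and $\one_F\one_{[\tau,T]}$ are predictable. Therefore
\[
E[\one_F(R^\eta_\tau-R^\eta_T)]=E[\one_F(a_T-a_\tau+b_T-b_{\tau-})]=E[\one_F(K_T-K_\tau)].
\]
As $\eta+R^\eta_T=\psi_T$, this says that $\pp(y^\eta)=\pp\eta'-K$.

Projecting $\psi\le y^\eta$ now gives $\psi-\pp\eta'\le-K$. Since $-K$ is nonincreasing, it follows that $R^{\eta'}\le-K$.
\end{proof}

\begin{proposition}\label{prop:key}
For every $\psi\in\Sp$ there is $\eta\in L^2(\F_{T-})$ such that $R^\eta$ and $R^\eta_+$ are predictable.
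\end{proposition}

\begin{proof}
Put $L=\pp(\psi^*)$ and $\ell=L^*\in L^2$, so that $|\psi|\le L\le\ell$. Define
\[
\mathcal C=\{\eta\in L^2(\F_{T-}):\ y^\eta\le L,\ \|\eta\|\le3\|\ell\|\},\qquad J(\eta)=E\int_0^Ty^\eta_t\,dt .
\]

\emph{Step 1: $J$ has a minimizer on $\mathcal C$.} The variable $\psi^*$ is $\F_{T-}$-measurable by (T1). It belongs to $\mathcal C$, because $R^{\psi^*}\le0$ and $\psi^*\le\ell$. The map $\eta\mapsto y^\eta$ is a pointwise supremum of affine maps, and Doob's inequality gives $\|(y^\eta-y^\zeta)^*\|\le4\|\eta-\zeta\|$. Hence $\mathcal C$ is a nonempty bounded closed convex subset of a Hilbert space, and $J$ is convex and continuous. By weak compactness, $J$ attains its minimum on $\mathcal C$.

\emph{Step 2: $\mathcal C$ is stable under $\eta\mapsto\eta'$.} Let $\eta\in\mathcal C$. Take $K=A+B_-$ and $\eta'$ from Lemma~\ref{lem:comp}, and put $U=\pp\eta'-K=\pp(y^\eta)$. Then $y^{\eta'}\le U\le L\le\ell$, and $U_T=\psi_T$. Lemma~\ref{lem:energy} at $t=0$ yields
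\[
E[\eta'^2]\le E[\psi_T^2+2\ell K_T]=E[\psi_T^2+2\ell(\eta'-\psi_T)].
\]
Equivalently, $\|\eta'-\ell\|\le\|\psi_T-\ell\|$. The right-hand side is at most $2\|\ell\|$, so $\eta'\in\mathcal C$.

\emph{Step 3: conclusion.} Let $\eta$ be a minimizer. Since $Ey^\eta_t=EU_t$ for every $t$,
\[
J(\eta)\le J(\eta')=E\int_0^Ty^{\eta'}_t\,dt\le E\int_0^TU_t\,dt=J(\eta).
\]
Hence $y^{\eta'}=U$, that is $R^{\eta'}=-K$, holds $dP\otimes dt$-a.e. Two monotone functions which agree a.e.\ have the same right limits on $[0,T[$. Also $R^{\eta'}_T=\psi_T-\eta'=-K_T$. So $R^{\eta'}_+=-(A+B)$ on $[0,T]$, and this process is predictable. By \eqref{max}, $R^{\eta'}$ is predictable too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Uniqueness is part of Lemma~\ref{lem:apriori}.

\smallskip
\emph{Existence.} Apply Proposition~\ref{prop:key} to $\psi=\xi+G$. The variable $R^\eta_0$ is $\F_0$-measurable. After adding it to $\eta$, we may assume that $R_0^\eta=0$. Write $R=R^\eta$, let $(A,B)$ be its components, which are predictable, and put $Y=y^\eta-G$. Then $R=-K$ with $K=A+B_-$, and \eqref{forward} holds.

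Apply (T4) to $N_t=E[\eta|\F_t]$ to get $Z$ and $M$. We have $\Delta M_T=0$ because $\eta$ is $\F_{T-}$-measurable. So \eqref{rbsde} holds, and all five processes lie in the required spaces.

Put $x=\psi-\pp\eta$. Since $\pp\eta$ and $G$ are left-continuous,
\[
Y-\xi=R-x,\qquad Y_--\overline\xi=R_--\overline x,\qquad \rho(t,s)=R_t-x_s .
\]
Thus $Y\geq\xi$ and \eqref{inf} hold by the definition of $R$. The Skorokhod conditions (b) and (c) follow from Lemma~\ref{lem:path}.

\smallskip
\emph{Proof of (i).} For $\tau\in\Tp_S$, \eqref{forward} gives
\[
Y_S-E[\xi_\tau+G_\tau-G_S|\F_{S-}]=E[\rho(S,\tau)|\F_{S-}]\ge0 .
\]
So it is enough to find the times $\tau_n$. The set $\{(\omega,t):t\ge S,\ \rho(S,t)<1/n\}$ is predictable, and by \eqref{inf} its projection on $\Omega$ has probability one. By (T1) it contains the graph of a predictable time $\sigma_n$ with $P(\sigma_n=\infty)\le1/n$. Take $\tau_n=\sigma_n\wedge T$. Then $\rho(S,\tau_n)$ tends to $0$ in probability, and it is dominated by $Y^*+\xi^*+K_T\in L^2$.

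\smallskip
\emph{Proof of (ii) and (iii).} We have $Y_+=N+R_+-G$, so $\pp(Y_+)=\pp\eta+R_+-G$. Now add $\pp\eta-G$ to both identities of Lemma~\ref{lem:path}.

\smallskip
\emph{Proof of (iv).} Put $U=Y+G=\pp(\psi_T+K_T)-K$. As $\psi_T\ge0$, we have $U\ge0$ and $U_-\ge\pp(A_T-A_-)$. By (T2),
\[
E\int\one_{\{U_-=0\}}(A_T-A_-)\,dA\le E\int\one_{\{U_-=0\}}U_-\,dA=0 .
\]
Since $A_T-A_->0$ holds $dA$-a.e., we get $U_->0$ $dA$-a.e.

On $[S,\tau^\alpha[$ we have $\psi<\alpha U\le U$, so $dB$ does not charge this interval. On $]S,\tau^\alpha]$ we have $\overline\psi\le\alpha U_-$, which is less than $U_-$ wherever $U_->0$. So $dA$ does not charge this interval. The last formula follows from \eqref{forward} and $E[N_{\tau^\alpha}|\F_{S-}]=N_{S-}$.
\end{proof}

\begin{remark}\label{rem:iv}
Item (iv) is stated in \cite{BO} without a sign condition, and is then false. For $g=0$ and $\xi_t=-1-t$ one has $Y=\xi$ and $A_t=t$, while $\alpha Y>\xi$ everywhere, so that $\tau^\alpha=T$.

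There are also two misprints. The term $Y_0$ is missing from the formula for $Y_S$, as the case $g=0$, $\xi=1$ shows. The coefficient $\alpha-1$ of \cite[Section 3.1]{BO} becomes $1-\alpha$ in \cite[Section 3.2]{BO}.

Without any sign condition, the conclusions of (iv) hold for the time $\inf\{t\ge S:Y_t\le\xi_t+\varepsilon\}\wedge T$, where $\varepsilon>0$. Indeed, if $\theta$ denotes this time, then $Y>\xi$ on $[S,\theta[$ and $Y_-\ge\overline\xi+\varepsilon$ on $]S,\theta]$.
\end{remark}

\subsection{The case of a Lipschitz driver}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\xi\in\Sp$ and let $g$ be a Lipschitz driver. The RBSDE with data $(g,\xi)$ has a unique solution $(Y,Z,M,A,B)$. For every $S\in\Tp_0$,
\[
Y_S=\esssup_{\tau\in\Tp_S}E\Big[\xi_\tau+\int_S^\tau g(u,Y_u,Z_u)\,du\,\Big|\,\F_{S-}\Big].
\]
Moreover, \eqref{inf} and items (i)--(iv) of Theorem~\ref{thm:linear} hold with $G=\int_0^\cdot g(u,Y_u,Z_u)\,du$, the last one under the condition $\xi_T+G_T\ge0$.
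\end{theorem}

\begin{proof}
For $(y,z)\in\HH\times\HH$, let $\Phi(y,z)$ be the pair $(Y,Z)$ which Theorem~\ref{thm:linear} associates with the driver process $g(t,y_t,z_t)$. Take $\beta=1+4\lambda^2$. By Lemma~\ref{lem:apriori},
\[
\|Y^1-Y^2\|_\beta^2+\|Z^1-Z^2\|^2_\beta\le\tfrac12\big(\|y^1-y^2\|_\beta^2+\|z^1-z^2\|_\beta^2\big).
\]
So $\Phi$ has a unique fixed point $(y,z)$. The quintuple associated with the driver process $g(t,y_t,z_t)$ solves the RBSDE and has all the stated properties.

Conversely, the first two components of any solution form a fixed point of $\Phi$. That solution therefore has the same driver process, and it coincides with ours by Lemma~\ref{lem:apriori}.
\end{proof}

\section{Optimal stopping under the predictable $g$-expectation}\label{sec:stop}

Let $g$ be a Lipschitz driver and $\zeta\in L^2(\F_{T-})$. The equation without reflection,
\[
X_t=\zeta+\int_t^Tg(s,X_s,Z'_s)\,ds-\int_t^TZ'_s\,dW_s-(M'_{T-}-M'_{t-}),
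\]
has a unique solution in $\Sp\times\HH\times\Mp$ with $\Delta M'_T=0$. Indeed, for a driver process the solution is $X=\pp(\zeta+G_T)-G$, and the fixed point argument above applies unchanged.

Let $S\le\tau$ be predictable times and $\zeta\in L^2(\F_{\tau-})$. The \emph{predictable $g$-expectation} of \cite{BO} is $\Eg_{S,\tau}(\zeta)=X_S$, where $X$ is the solution for the driver $g\one_{[0,\tau]}$ and the terminal value $\zeta$. Note that $X_\tau=\zeta$.

\begin{theorem}\label{thm:value}
Let $\xi\in\Sp$, let $g$ be a Lipschitz driver, and let $Y$ be given by Theorem~\ref{thm:main}. For every $S\in\Tp_0$,
\[
Y_S=\esssup_{\tau\in\Tp_S}\Eg_{S,\tau}(\xi_\tau).
\]
A time $\tau\in\Tp_S$ attains this value if and only if $\rho(S,\tau)=0$ a.s.
\end{theorem}

The proof uses the classical linearization of the driver \cite{EPQ}. A formula of the following kind is also the basis of the proof in \cite{EOO}.

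\begin{lemma}\label{lem:gap}
Let $S\in\Tp_0$, $\tau\in\Tp_S$ and $\zeta\in L^2(\F_{\tau-})$. There is a continuous process $\Gamma>0$, with $\|\Gamma^*\|\le\kappa:=2e^{(\lambda+\lambda^2/2)T}$, such that
\[
Y_S-\Eg_{S,\tau}(\zeta)=E\Big[\Gamma_\tau(Y_\tau-\zeta)+\int_{]S,\tau]}\Gamma\,dA+\int_{[S,\tau[}\Gamma\,dB\,\Big|\,\F_{S-}\Big].
\]
\end{lemma}

\begin{proof}
Put $D=Y-X$, $\tilde Z=Z-Z'$ and $\tilde N=\int\tilde Z\,dW+M-M'$. Taking difference quotients, choose predictable processes $u$ and $v$, bounded by $\lambda$ and vanishing outside $]S,\tau]$, such that
\[
g(\cdot,Y,Z)-g(\cdot,X,Z')=uD+v\tilde Z\quad\text{a.e.\ on }]S,\tau].
\]
Let $d\Gamma=\Gamma(u\,dt+v\,dW)$ with $\Gamma_0=1$. Then $\Gamma_S=1$ and $\Gamma_T=\Gamma_\tau$. Doob's inequality for the stochastic exponential of $\int v\,dW$ gives $\|\Gamma^*\|\le\kappa$.

The intervals $[S,\tau[$ and $]S,\tau]$ are predictable, so
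\[
V=D_S\one_{[S,T]}+\int_{[0,\cdot]}\one_{[S,\tau[}\,(d\tilde N-dB)-\int_{[0,\cdot]}\one_{]S,\tau]}\,\big(dA+(uD+v\tilde Z)\,dt\big)
\]
is a c\`adl\`ag semimartingale. It satisfies $V_T=D_\tau$, and $V_-=D$ a.e.\ on $]S,\tau]$. In the ordinary product rule for $\Gamma V$ the $dt$ terms cancel, which leaves
\[
\Gamma_\tau D_\tau=D_S-\int_{]S,\tau]}\Gamma\,dA-\int_{[S,\tau[}\Gamma\,dB+\Lambda_T,
\qquad \Lambda=\int\one_{[S,\tau[}\Gamma\,d\tilde N+\int\Gamma Dv\,dW .
\]
We have $[\Lambda]_T^{1/2}\le\Gamma^*([\tilde N]_T^{1/2}+\lambda\sqrt T D^*)\in L^1$, so $\Lambda$ is a uniformly integrable martingale. Hence $E[\Lambda_T|\F_{S-}]=\Lambda_{S-}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Take $\zeta=\xi_\tau$ in Lemma~\ref{lem:gap}. The difference $Y_S-\Eg_{S,\tau}(\xi_\tau)$ is nonnegative, and it vanishes a.s.\ if and only if $\rho(S,\tau)$ does. Its expectation is at most $\kappa\|\rho(S,\tau)\|$, which tends to $0$ along the times $\tau_n$ of item (i).
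\end{proof}

\section{On the existence of optimal predictable stopping times}\label{sec:opt}

Following \cite{BO}, let $\tilde\tau(S)$ be the essential supremum of the times $\tau\in\Tp_S$ such that $Y$ is an $\Eg$-martingale on $[S,\tau]$. This means that $\Eg_{\sigma,\mu}(Y_\mu)=Y_\sigma$ for all predictable times $S\le\sigma\le\mu\le\tau$. By Lemma~\ref{lem:gap} with $\zeta=Y_\mu$, it holds exactly when $K_\tau=K_S$.

It is asserted in \cite[Section 5]{BO} that $\tilde\tau(S)$ is optimal as soon as $\xi_-\le\xi$ and $\pp(\xi_+)\le\xi$. El Karoui's theory \cite{EK81} provides optimizers in general only among divided stopping times, and the corresponding result of \cite{EOO} has an additional hypothesis. The next proposition shows that some such hypothesis is needed.

\begin{proposition}\label{prop:opt}
The following are equivalent.
\begin{itemize}
\item[(1)] Every stopping time with values in $[0,T]$ is predictable.
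\item[(2)] The time $\tilde\tau(S)$ is optimal for every Lipschitz driver, every $S\in\Tp_0$, and every l\`adl\`ag $\xi\in\Sp$ with $\xi_-\le\xi$ and $\pp(\xi_+)\le\xi$.
\item[(3)] For $g=0$ and $S=0$, every bounded nonnegative continuous adapted obstacle admits an optimal predictable time.
\end{itemize}
\end{proposition}

\begin{proof}
$(1)\Rightarrow(2)$. Under (1), the optional and predictable $\sigma$-fields agree on $\Omega\times[0,T[$. On this set, martingales are therefore continuous and $\xi_+=\pp(\xi_+)\le\xi$. So $x=\xi+G-\pp\eta$ has upper semicontinuous paths on $[0,T]$.

By \eqref{forward} and \eqref{inf}, $-K_t=\max_{s\ge t}x_s$. Let $\theta$ be the last point of $[S,T]$ at which $x$ attains its maximum over this interval. Then $\rho(S,\theta)=0$ and $\{t\ge S:K_t=K_S\}=[S,\theta]$. Hence $\theta=\inf\{t\ge S:K_t>K_S\}\wedge T$ is a stopping time, and it is predictable by (1). It follows that $\tilde\tau(S)=\theta$, and this time is optimal by Theorem~\ref{thm:value}.

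$(2)\Rightarrow(3)$ is immediate.

$(3)\Rightarrow(1)$. Let $\sigma\le T$ be a stopping time, and put
\[
\xi_t=T+2(t\wedge\sigma)-t=T+\sigma-|t-\sigma| .
\]
The times $(\sigma+1/n)\wedge T$ are predictable, so the value at $0$ is $T+E[\sigma|\F_0]$. An optimal predictable time $\tau$ must then satisfy $E|\tau-\sigma|=0$. Hence $\sigma$ is predictable.
\end{proof}

\begin{remark}
Let the filtration be generated by $W$ and by an independent fair coin revealed at time $T/2$. It is not quasi-left continuous. The stopping time equal to $T/2$ on heads and to $T$ on tails is not predictable. So (2) and (3) fail in this filtration.
\end{remark}

\section{The predictable Snell envelope as a consequence}\label{sec:snell}

A predictable process $U$ is a \emph{predictable strong supermartingale} if, for all predictable times $S\le\tau$, $U_\tau$ is integrable and $U_S\ge E[U_\tau|\F_{S-}]$. For processes in $\Sp$, the theorems of El Karoui and Meyer from which \cite{BO} starts now follow from Theorem~\ref{thm:linear}.

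\begin{corollary}
Let $\xi\in\Sp$ and $g=0$. Then $Y$ is the smallest predictable strong supermartingale above $\xi$. In particular, every predictable strong supermartingale in $\Sp$ has the form $N_--A-B_-$, where $N$ is a square-integrable martingale, $A+B_-$ is an increasing regulator, and $B$ is purely discontinuous.
\end{corollary}

\begin{proof}
By \eqref{forward}, $Y$ is a predictable strong supermartingale. By item (i) and (T1), it lies below any other one which dominates $\xi$. If $\xi$ is itself such a process, then $\xi=Y$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Replace $\eta$, $dA$ and $dB$ by $\eta-K_t$, $\one_{]t,T]}dA$ and $\one_{[t,T]}dB$. This does not change $U$ on $[t,T]$, because $K_t$ is $\F_{t-}$-measurable. So we may assume that $t=0$.

Put $C=A+B$. Then $K_-=C_-$, $K=C_-+\Delta A$ and $C_T=K_T=\eta-U_T$. Pathwise integration by parts on $[0,T]$ gives
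\[
C_T^2=2\int C_-\,dC+\sum(\Delta A+\Delta B)^2=2\int K_-\,dA+2\int K\,dB+\Sigma,
\]
where $\Sigma=\sum(\Delta A)^2+\sum(\Delta B)^2$. Now $U_-=\pp\eta-K_-$, and $E\int\pp\eta\,dC=E[\eta C_T]$ by (T2). Therefore
\[
2E\Big[\int U_-\,dA+\int U\,dB\Big]=E[2\eta C_T-C_T^2+\Sigma]=E[\eta^2-U_T^2+\Sigma].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
A tilde denotes the difference between the first solution and the second. By \eqref{forward},
\[
\tilde Y=\pp\tilde\eta-(\tilde A+\tilde G)-\tilde B_-,\qquad\tilde Y_T=0 .
\]
We have $Y^1_-=\overline\xi\le Y^2_-$ $dA^1$-a.e., and $Y^1=\xi\le Y^2$ $dB^1$-a.e. The same holds with the indices exchanged. So the measures $\tilde Y_-\,d\tilde A$ and $\tilde Y\,d\tilde B$ are nonpositive. Without reflection they are zero.

Next,
\[
\tilde\eta-\tilde K_t-\tilde G_t=\tilde Y_t+\int_t^T\tilde Z\,dW+(\tilde M_T-\tilde M_{t-}),
\]
and the three terms on the right are orthogonal in $L^2$. Lemma~\ref{lem:energy}, applied to the regulator $(\tilde A+\tilde G)+\tilde B_-$, therefore gives
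\[
E\tilde Y_t^2+E\int_t^T\tilde Z_s^2\,ds\le2E\int_t^T\tilde Y_s\tilde g_s\,ds .
\]
Integrate this in $t$ against $\delta_0(dt)+\beta e^{\beta t}dt$, which gives mass $e^{\beta s}$ to $[0,s]$. We obtain
\[
\beta\|\tilde Y\|_\beta^2+\|\tilde Z\|_\beta^2\le2\|\tilde Y\|_\beta\|\tilde g\|_\beta\le(\beta-1)\|\tilde Y\|_\beta^2+\frac1{\beta-1}\|\tilde g\|_\beta^2 ,
\]
which is the estimate.

Finally, suppose that $\tilde g=0$. Lemma~\ref{lem:energy} at $t=0$ gives $\tilde\eta=0$ and $\Delta\tilde A=\Delta\tilde B=0$. Thus $\tilde Z=0$ and $\tilde M=0$, and $\tilde B=0$ because it is purely discontinuous. The process $\tilde Y=-\tilde A$ is continuous and vanishes a.e.\ by the estimate, so it vanishes identically.
\end{proof}

\end{document}
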